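# Shortest locally correct intervals for a binomial proportion: An elementary proof for every sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval estimator for a binomial proportion is *locally correct* if its one-sided coverage, averaged between any two consecutive endpoints, reaches the nominal level. Garthwaite, Moustafa and Elfadaly constructed such an estimator and showed that no other has a smaller average length. Their proof covers sample sizes up to 200, and for each of these it checks inequalities by computer on thousands of narrow ranges of the confidence level.

We give a short proof that can be checked by hand. One calculus lemma shows both that the construction can be completed and that it is optimal, apart from one boundary case that is settled by a Taylor expansion. The proof holds for every sample size and every tail probability $0<\alpha\le 0.27$. It also shows that the optimal endpoints alternate with the Clopper-Pearson limits.

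## 1. Introduction

Interval estimators for a binomial success probability $p$ are usually judged on coverage and length. The method of Clopper and Pearson (1934) guarantees the nominal coverage at every $p$, at the price of long intervals. Agresti and Coull (1998) and Brown et al. (2001) recommend shorter intervals whose coverage sometimes falls below the nominal level.

Garthwaite et al. (2021) put a precise limit on the shortfall. The graph of one-sided coverage against $p$ has a saw-tooth shape, and they ask that the average over each tooth be at least $1-\alpha$. Their *optimal locally correct* (OLC) method chooses the endpoints one after another so that each average is exactly $1-\alpha$. Their main result, Proposition 2, is that this choice minimises average length when the sample size $n$ is at most 200 and $0.0001<\alpha<0.27$.

The result is not obvious, because raising one endpoint allows the endpoint below it to be lowered. A proof must show that

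(a) the recursion defining the endpoints never breaks down, and

(b) exchanges between endpoints never reduce the total length.

The original proof uses extensive computation for both. Here we obtain both by following the two ends of an interval as it widens with its average coverage held fixed.

Definitions are given in Section 2 and the results are stated in Section 3. In Section 4 the argument is compared with earlier work, and Section 5 comments on its scope. Complete proofs follow the references, as supplementary material.

## 2. Local correctness and average length

Let $X\sim\mathrm{bin}(n,p)$ and put $\beta=1-\alpha$. For $i=1,\dots,n$ and $0\le a<b\le 1$, write

$$
G_i(p)=P(X\ge i\mid p),\qquad M_i(a,b)=\frac1{b-a}\int_a^b G_i(p)\,dp. \tag{1}
$$

Suppose an estimator reports $(0,v_x)$ when $X=x$, with $v_x$ increasing in $x$. Its coverage between $v_{i-1}$ and $v_i$ is then $G_i(p)$. The following definitions are equivalent to those of Garthwaite et al. (2021).

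*Definition 1.* The intervals $(0,v_x)$ are *upper-tail locally correct confidence (LCC) intervals* of level $1-\alpha$ if $0<v_0<\dots<v_n=1$ and

$$
M_i(v_{i-1},v_i)\ge\beta\qquad(i=1,\dots,n). \tag{2}
$$

Lower tails are obtained by interchanging successes and failures, since $P(X\le i\mid p)=G_{n-i}(1-p)$.

*Definition 2.* The intervals $(l_x,1)$ are *lower-tail LCC intervals* of level $1-\alpha$ if the numbers $v_x=1-l_{n-x}$ satisfy Definition 1.

*Definition 3.* The intervals $(l_x,v_x)$ are *equal-tail LCC intervals* of level $1-2\alpha$ if the $(0,v_x)$ satisfy Definition 1 and the $(l_x,1)$ satisfy Definition 2.

The *average expected length* (AEL) of an estimator is the expected length of its interval, integrated over $0<p<1$. Each $P(X=x\mid p)$ has integral $1/(n+1)$, so

$$
\mathrm{AEL}=\frac1{n+1}\sum_{x=0}^n (v_x-l_x), \tag{3}
$$

where $l_x=0$ for upper-tail intervals and $v_x=1$ for lower-tail intervals.

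## 3. The optimal estimator

The upper endpoints of the OLC method are defined, from the top downwards, by

$$
u_n=1,\qquad M_i(u_{i-1},u_i)=\beta\quad(i=n,n-1,\dots,1). \tag{4}
$$

Its lower endpoint when $X=x$ is $1-u_{n-x}$.

Put $c_0=0$, and define $c_1<\dots<c_n$ by $G_i(c_i)=\beta$. Thus $c_{x+1}$ is the Clopper-Pearson upper limit when $X=x<n$. The first proposition deals with point (a).

**Proposition 1.** Suppose $n\ge1$ and $0<\alpha\le0.27$. Then (4) has exactly one solution with $0<u_0<\dots<u_n=1$, and

$$
c_i<u_i<c_{i+1}\qquad(i=0,\dots,n-1). \tag{5}
$$

For example, when $n=2$ and $\alpha=0.025$, the values of $u_0,c_1,u_1,c_2$ are $0.7396$, $0.8419$, $0.9748$ and $0.9874$.

The second proposition is the main result.

**Proposition 2.** Suppose $n\ge1$ and $0<\alpha\le0.27$. Then the OLC method uniquely minimises the AEL

(i) among estimators giving upper-tail LCC intervals of level $1-\alpha$, and likewise for lower-tail intervals;

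(ii) among estimators giving equal-tail LCC intervals of level $1-2\alpha$.

The reason is that if a competing endpoint $v_{i-1}$ falls below $u_{i-1}$, then $v_i$ exceeds $u_i$ by a larger amount. Adding these comparisons gives the result.

## 4. Comparison with earlier work

Garthwaite et al. (2021) prove existence and optimality through eight lemmas. For existence, they propagate bounds on the derivatives $du_i/d\beta$ by computer over 4,800 ranges of $\beta$. For optimality, they derive sufficient conditions from a four-case analysis and check them over 440 ranges. Both computations are repeated for each sample size. The proof below has three lemmas, keeps $\beta$ fixed, and assumes no result from their paper or elsewhere.

Some of their ideas are retained. Their Lemma A4 compares sums of adjacent endpoints. Their Lemma A6 widens an interval about its midpoint, as our Lemma A3 does, and it examines a derivative with the same sign as the left side of (A.4). The main new steps are the identity (A.2) and our Lemma A2, which together reduce (a) and (b) to the same monotonicity argument.

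The two inequalities used in our Lemma A1 are known consequences of a theorem of Hoeffding (1956); see Anderson and Samuels (1967) and Wiklund (2023, Corollary 3). We include a direct derivation. Equation (A.1) comes from the classical formula for a partial mean of the beta distribution (see Diaconis and Zabell, 1991). The mean value step in Lemma A2 is the usual argument for the monotone form of l'Hôpital's rule (see Anderson et al., 2006). Part (ii) of that lemma expresses the convexity of the map between two points of equal height on a curve. Wiklund (2023) uses such convexity for a different curve and a different purpose.

## 5. Concluding comments

The optimality of the OLC method needs no upper limit on $n$ and no positive lower limit on $\alpha$. The boundary case in Lemma A3 arises only if $n\ge52$ and $\alpha>1-2/e=0.264\ldots$, so that lemma can be skipped for the usual confidence levels and for interquartile ranges.

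We have not determined the largest $\alpha$ for which the propositions hold. Garthwaite et al. (2021) also study monotonicity of the endpoints in $\alpha$ and $n$, and properties of the mid-$p$ method. Those separate results are neither used nor reproved here.

## References

Agresti, A. and Coull, B. A. (1998). Approximate is better than "exact" for interval estimation of binomial proportions. *The American Statistician*, 52, 119–126.

Anderson, G., Vamanamurthy, M. and Vuorinen, M. (2006). Monotonicity rules in calculus. *American Mathematical Monthly*, 113, 805–816.

Anderson, T. W. and Samuels, S. M. (1967). Some inequalities among binomial and Poisson probabilities. *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, 1, 1–12.

Brown, L. D., Cai, T. T. and DasGupta, A. (2001). Interval estimation for a binomial proportion. *Statistical Science*, 16, 101–133.

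Clopper, C. J. and Pearson, E. S. (1934). The use of confidence or fiducial limits illustrated in the case of the binomial. *Biometrika*, 26, 404–413.

Diaconis, P. and Zabell, S. (1991). Closed form summation for classical distributions: variations on a theme of de Moivre. *Statistical Science*, 6, 284–302.

Garthwaite, P. H., Moustafa, M. W. and Elfadaly, F. G. (2021). Locally correct confidence intervals for a binomial proportion: A new criteria for an interval estimator (with supplementary material). arXiv:2106.15521.

Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 27, 713–721.

Wiklund, T. (2023). Another look at binomial and related distributions exceeding values close to their centre. arXiv:2308.05435.

## Supplementary material

Throughout, $0.73\le\beta<1$, $q=1-p$, $\pi_x=P(X=x\mid p)$ and $G_0=1$. For $i\ge1$ the function $G_i$ is strictly increasing. Hence $M_i(a,b)$ is strictly increasing in each endpoint and lies strictly between $G_i(a)$ and $G_i(b)$.

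### Proof of Proposition 1

Call an index $i\in\{1,\dots,n-1\}$ *exceptional* if $i=n-1$ and $c_{n-1}\le(n-2)/(n-1)$, and *regular* otherwise. We first give an identity for an integral of $G_i-\beta$. Lemma A1 then locates the $c_i$, Lemma A2 treats regular indices, and Lemma A3 treats the exceptional one. The proposition follows by downward induction.

Fix $i$ with $1\le i\le n-1$, put $j=n+1-i$, and let

$$
f=G_i'=\frac{i\pi_i}{p}=\frac{j\pi_{i-1}}{q}.
$$

Define $H$ by

$$
(n+1)H(p)=pqf+(jp-iq)(G_i-\beta). \tag{A.1}
$$

As $pqf$ is proportional to $p^iq^j$, its derivative is $(iq-jp)f$. Therefore $H'=G_i-\beta$. So $H$ decreases strictly on $[0,c_i]$ and increases strictly on $[c_i,1]$, and $M_i(a,b)-\beta$ has the sign of $H(b)-H(a)$.

Put $t=G_i-\beta$. Multiplying the right side of (A.1) by $f/(ij)$ gives

$$
\pi_i\pi_{i-1}+(\pi_i-\pi_{i-1})t=t^2+(\pi_i-t)(\pi_{i-1}+t).
$$

Hence, for $0<p<1$,

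$$
\frac{n+1}{ij}\,H=\frac{(G_i-\beta)^2+(\beta-G_{i+1})(G_{i-1}-\beta)}{f}. \tag{A.2}
$$

**Lemma A1.** If $1\le i\le n-2$, then $c_i>i/n$.

**Proof.** Let $W(n,i)$ denote $G_i(i/n)$ for sample size $n$. The function $p^2f(p)$ is proportional to $p^{i+1}q^{n-i}$, so it increases on $(0,(i+1)/(n+1)]$. For $p$ in this range, on either side of $i/n$,

$$
G_i(p)-W(n,i)=\int_{i/n}^p s^2f(s)\,\frac{ds}{s^2}
\le p^2f(p)\Big(\frac ni-\frac1p\Big)=(np-i)\pi_i. \tag{A.3}
$$

Now add one trial and condition on its outcome.

At $p=i/(n+1)$ we have $np-i=-p$ and $\pi_{i-1}=\pi_i$, so (A.3) gives

$$
W(n+1,i)=G_i+p\pi_{i-1}\le W(n,i).
$$

At $p=(i+1)/(n+1)$ we have $np-i=q$, so (A.3) gives

$$
W(n+1,i+1)=G_i-q\pi_i\le W(n,i).
$$

Every pair $(n,i)$ in the lemma is reached from $(3,1)$ by these two moves. Thus $W(n,i)\le W(3,1)=19/27<\beta$. $\square$

For the next lemma, put $h_0=H(c_i)$ and $h_1=\min\{H(c_{i-1}),H(1)\}$. For $h_0\le h\le h_1$, let $a=a(h)\in[c_{i-1},c_i]$ and $b=b(h)\in[c_i,1]$ be the points at which $H=h$, and put

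$$
A=G_i(b)-\beta,\qquad B=\beta-G_i(a).
$$

These four functions of $h$ are continuous on $[h_0,h_1]$ and smooth on $(h_0,h_1)$. Both $A$ and $B$ vanish at $h_0$ and are positive for $h>h_0$.

**Lemma A2.** Suppose $i$ is regular. Then, on $[h_0,h_1]$,

(i) $a+b$ is strictly increasing;

(ii) $B^2f(b)\le A^2f(a)$.

**Proof.** Let $\psi=f'/f=(i-1)/p-(n-i)/q$. We first show that

$$
\psi(s)+\psi(t)<0\quad\text{if } c_{i-1}<s\le t<1 \text{ and } s+t\ge2c_i. \tag{A.4}
$$

Write $s=m-y$ and $t=m+y$. If $i\le n-2$, Lemma A1 gives $s>(i-1)/n$ and $m>i/n$. By the convexity of $1/(1-p)$,

$$
\frac{i-1}{s}+\frac{i-1}{t}<2n<\frac{2(n-i)}{1-m}\le\frac{n-i}{1-s}+\frac{n-i}{1-t},
$$

which is (A.4). If $i=n-1$, then

$$
\frac{\psi(s)+\psi(t)}2=\frac{n-2}{m}\cdot\frac1{1-y^2/m^2}-\frac1{1-m}\cdot\frac1{1-y^2/(1-m)^2}.
$$

This is plainly negative for $n=2$. For $n\ge3$, regularity gives $m>(n-2)/(n-1)\ge1/2$. Then $(n-2)/m<1/(1-m)$ and $y/m\le y/(1-m)$, so it is again negative. This proves (A.4). Taking $s=t$ shows that $\psi<0$ on $[c_i,1)$.

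Now put $z(h)=f(b)/f(a)$, so that $z(h_0)=1$. Differentiation with respect to $h$ gives

$$
a'=-\frac1B,\qquad b'=\frac1A,\qquad (A^2)'=2f(b),\qquad (B^2)'=2f(a),\qquad
\frac{z'}z=\frac{\psi(b)}A+\frac{\psi(a)}B .
$$

Since $\psi(c_i)<0$, we have $z'<0$ just above $h_0$.

Suppose $z'<0$ on $(h_0,h^*)$, where $h^*<h_1$, and let $h_0<h\le h^*$. By Cauchy's mean value theorem, $A^2/B^2=z(\xi)$ for some $\xi\in(h_0,h)$. Hence

$$
z(h)<A^2/B^2<1. \tag{A.5}
$$

It follows that $(a+b)'=1/A-1/B>0$ on $(h_0,h^*]$, and so $a+b>2c_i$ there. Using $\psi(b)<0$, $A<B$ and (A.4), we find that at $h^*$

$$
\frac{z'}z<\frac{\psi(b)+\psi(a)}B<0.
$$

Thus $z'$ has no first zero in $(h_0,h_1)$. Consequently (A.5) and $(a+b)'>0$ hold throughout that interval. Parts (i) and (ii) follow, with continuity covering the endpoints. $\square$

**Lemma A3.** Suppose the index $n-1$ is exceptional, and let $b=1-\lambda/n$ with $2\alpha\le\lambda<2/3$. Then there is an $a\in(c_{n-2},c_{n-1})$ such that $M_{n-1}(a,b)=\beta$ and

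$$
M_{n-1}(a-d,\,b+d)<\beta\qquad\text{for }0<d\le1-b. \tag{A.6}
$$

**Proof.** Put $k=n-1$, so that $G_{n-1}(p)=np^k-kp^n$. By assumption,

$$
0.73\le\beta\le G_{n-1}(1-1/k)=2(1-1/k)^k .
$$

The right side increases with $k$ towards $2/e<0.74$, and it equals $0.7283\ldots$ at $k=50$. Hence $k\ge51$ and $\alpha>0.26$. It follows that

$$
\tfrac12<k(1-b)<\tfrac23, \tag{A.7}
$$

and in particular $b>c_{n-1}$.

Expand the polynomial $G_{n-1}$ about a point $m$ and average term by term. With $w=k(1-m)$ and $\rho=y/m$, this gives

$$
M_{n-1}(m-y,m+y)=m^k\sum_{r\ \mathrm{even}}\binom nr\frac{w+1-r}{r+1}\,\rho^r . \tag{A.8}
$$

When $w<3$, every term with $4\le r\le n$ has a negative coefficient.

*Existence of $a$.* Take $w=1.02$ and $y=b-m$. Then $m\ge0.98$ and, by (A.7), $0<ky<0.52$. So $\binom n2\rho^2<0.15$, and (A.8) gives

$$
M_{n-1}(m-y,b)<e^{-1.02}(2.02+0.001)=0.7287\ldots<\beta .
$$

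As $M_{n-1}(c_{n-1},b)>\beta$, there is an $a\in(m-y,c_{n-1})$ with $M_{n-1}(a,b)=\beta$. It satisfies $k(1-a)<1.54$, and the midpoint of $(a,b)$ has $w<1.02$.

*Position of $a$.* At $q=1.54/k$ we have $(k-1)q>1.5$ and $(k-1)q/p<1.56$. Sum over the number of failures that precede success number $n-2$, and use $\log p\ge-q/p$. This gives

$$
G_{n-2}(p)=p^{k-1}\Big\{1+(k-1)q+\binom k2q^2\Big\}>e^{-1.56}(1+1.5+1.125)>0.76>\beta .
$$

Hence $a>1-1.54/k>c_{n-2}$.

*Proof of (A.6).* Now let $m=(a+b)/2$ and $y\ge(b-a)/2$. Discarding the terms with $r\ge6$ shows that the derivative of (A.8) with respect to $\rho$ is at most

$$
\frac23\binom n2m^k\rho\,\Big\{(w-1)-\frac{(k-1)(k-2)}{10}(3-w)\rho^2\Big\}.
$$

This is negative if $w\le1$. Otherwise $1<w<1.02$, and (A.7) gives $k\rho>w-k(1-b)>1/3$. As $(k-1)(k-2)>0.94k^2$, the subtracted term exceeds $0.94\times1.98/90>0.02$, so the derivative is again negative. Thus (A.8) decreases strictly from the value $\beta$ as $y$ increases from $(b-a)/2$. $\square$

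We can now construct the endpoints. Each is unique if it exists, because $M_i$ is strictly increasing in its left endpoint.

*The first step.* For $0<\lambda\le1$,

$$
M_n(1-\lambda/n,1)=\frac1\lambda\int_0^\lambda(1-t/n)^n\,dt .
$$

The bounds $1-t\le(1-t/n)^n\le e^{-t}\le1-t+t^2/2$ therefore give

$$
1-\frac\lambda2\le M_n(1-\lambda/n,1)\le\frac{1-e^{-\lambda}}\lambda\le1-\frac\lambda2+\frac{\lambda^2}6. \tag{A.9}
$$

The third expression equals $0.7298\ldots<\beta$ at $\lambda=2/3$. So $u_{n-1}$ exists, and

$$
u_{n-1}=1-\lambda/n\quad\text{with}\quad 2\alpha\le\lambda<2/3. \tag{A.10}
$$

Clearly $0<u_{n-1}<c_n$, which finishes the proof if $n=1$. If $n\ge2$, a union bound over pairs of failures, followed by (A.9), gives

$$
1-G_{n-1}(u_{n-1})\le\binom n2\frac{\lambda^2}{n^2}<\frac{\lambda^2}2<\frac\lambda2-\frac{\lambda^2}6\le\alpha .
$$

Hence $u_{n-1}>c_{n-1}$.

*The inductive step.* Suppose $1\le i\le n-1$ and $c_i<u_i<c_{i+1}$. We need $u_{i-1}\in(c_{i-1},c_i)$ with $H(u_{i-1})=H(u_i)$. If $i$ is exceptional, Lemma A3 and (A.10) supply it. If $i$ is regular, it is enough to prove that

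$$
H(c_{i-1})>H(u_i). \tag{A.11}
$$

Let $i\ge2$ and suppose (A.11) fails. At $h=h_1$ we then have $a=c_{i-1}$ and $c_i<b\le u_i<c_{i+1}$. The product $(\beta-G_{i+1})(G_{i-1}-\beta)$ is therefore zero at $a$ and positive at $b$. As $H(a)=H(b)$, identity (A.2) gives $B^2/f(a)>A^2/f(b)$. This contradicts Lemma A2(ii).

Let $i=1$. Equation (A.1) gives $(n+1)H(0)=\beta$. At $p=c_2$ we have $G_1-\beta=\pi_1$, so (A.2) gives $(n+1)H(c_2)=n^2p^2q^{n-1}$. As a function of $p$, this is greatest at $p=2/(n+1)$. Since $n\ge2$,

$$
(n+1)H(c_2)\le\frac{4n^2}{n^2-1}\Big(\frac{n-1}{n+1}\Big)^n<\frac{16}{3e^2}=0.7217\ldots<\beta .
$$

Thus $H(u_1)<H(c_2)<H(0)$. This proves (A.11) and completes the proof of Proposition 1. $\square$

### Proof of Proposition 2

Let $v_0,\dots,v_n$ satisfy Definition 1. Then $v_x>c_x$ for every $x$, by (2) when $x\ge1$ and by definition when $x=0$.

Suppose $v_{i-1}<u_{i-1}$ for some $i$. By (2), (4) and the monotonicity of $M_i$, we must have $v_i>u_i$. In particular $i\le n-1$. We claim that

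$$
v_{i-1}+v_i>u_{i-1}+u_i. \tag{A.12}
$$

If $i$ is regular, put $h=H(u_{i-1})=H(u_i)$ and $\tilde h=H(v_{i-1})$. We have $c_{i-1}<v_{i-1}<u_{i-1}<c_i$, and (2) gives $\tilde h\le H(v_i)\le H(1)$. Hence $h<\tilde h\le h_1$ and $v_i\ge b(\tilde h)$. By Lemma A2(i),

$$
v_{i-1}+v_i\ge a(\tilde h)+b(\tilde h)>a(h)+b(h)=u_{i-1}+u_i .
$$

If $i$ is exceptional, put $d=v_i-u_i$. Then (A.6) gives $M_i(u_{i-1}-d,v_i)<\beta$, so (2) forces $v_{i-1}>u_{i-1}-d$. This proves (A.12) in both cases.

The pairs $\{i-1,i\}$ with $v_{i-1}<u_{i-1}$ are disjoint, because each has $v_i>u_i$. Every index $x$ outside these pairs has $v_x\ge u_x$. Summing gives

$$
\sum_{x=0}^n v_x\ge\sum_{x=0}^n u_x ,
$$

with equality only if $v_x=u_x$ for all $x$. By (3), this is part (i) for upper-tail intervals. Applying it to $v_x=1-l_{n-x}$ gives part (i) for lower-tail intervals.

For part (ii), Lemma A1, (5) and (A.10) show that $u_x>x/n$ for $x<n$. Hence $1-u_{n-x}<u_x$ for all $x$, so the two-sided OLC intervals are non-empty. By part (i), their upper endpoints uniquely minimise $\sum v_x$ and their lower endpoints uniquely maximise $\sum l_x$. They therefore uniquely minimise (3). $\square$
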